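\documentclass{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Cpc}{C_{\mathrm{pc}}}
\newcommand{\eps}{\varepsilon}

\title{A Short Route from Average Sensitivity\\ to Small-Loss Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
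\maketitle

\begin{abstract}
We give a short proof of the main theorem of Sakaue and Yoshida (2026) on online learning in random order. Their theorem converts offline $(1+\eps)$-approximation algorithms, whose average sensitivity is governed by $\varphi(\eps)$ and which are stable under changes of $\eps$, into a learner with a small-loss regret bound expressed through the concave conjugate of $\varphi$. Our proof takes about half a page and has no auxiliary lemmas. It bounds the loss of a round by three terms whose averages over the last arrival are exactly the three quantities controlled by the hypotheses. The algorithm and assumptions are unchanged, and the coefficient of the parameter-change term is halved. The same argument shows that stability under changes of $\eps$ can be dropped, at an additive logarithmic cost, if the learner rounds the prefix optimum to a geometric grid before choosing $\eps$.
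\end{abstract}

\section{Introduction}
In the \emph{random-order model} of online learning, an adversary decides which data points the learner will face, and chance decides when each of them arrives. The model contains i.i.d.\ data as a special case, and its symmetry often permits better guarantees than adversarial ordering does \citep{garber,sherman}.

One way to exploit this symmetry is through \emph{average sensitivity} \citep{varma}, which measures how much an offline algorithm reacts to the removal of a random input point. \citet{dong} proved that rerunning an insensitive $(1+\eps)$-approximation algorithm on every prefix of the data gives a total loss not much above $(1+\eps)\OPT_T$, where $\OPT_T$ is the loss of the best fixed decision over the $T$ rounds. \citet{sy} let $\eps$ depend on the prefix and obtained a bound on the ordinary regret $\Reg_T$. Their main result, Theorem~4.6, states that
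\begin{equation}\label{eq:sy}
\Reg_T\le H_T\,\varphi^\star\Bigl(\frac{\OPT_T}{H_T}+\lambda\Bigr)
+\Cpc\bigl(\varphi^\star(\OPT_T+\lambda)-\varphi^\star(\lambda)\bigr)+O(1).
\end{equation}
Here $H_T=\sum_{t=1}^T1/t$, the function $\varphi^\star$ is the concave conjugate of the sensitivity bound $\varphi$, the shift $\lambda>0$ is a parameter of the learner, and $\Cpc$ measures stability under changes of $\eps$.

Their proof of \eqref{eq:sy} passes through six auxiliary statements. It first bounds a generalization gap by exchanging a deleted point with a future point. It then splits the regret into two sums and estimates each by a separate argument. How much of this does the theorem require?

\subsection{Our contribution}
We prove \eqref{eq:sy} directly, for the same algorithm and under the same assumptions, with $\Cpc/2$ in place of $\Cpc$ (Theorem~\ref{thm:main}). The proof invokes no result of the earlier papers.

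The simplification comes from the choice of what to compare. The earlier proofs fix one decision and compare its losses on old and new points, which is why they must exchange two points. We fix the new point and compare the decisions computed just before and just after its arrival. Given the unordered prefix, the new point is a uniformly random member of it, so a single conditioning brings all three hypotheses into play. What remains follows from the definition of $\varphi^\star$ as a minimum.

This comparison pays for each total variation distance once instead of twice. In Section~\ref{sec:rounded} we spend the saved factor on rounding $\OPT_t+\lambda$ up to a geometric grid. The rounded rule keeps the first term of \eqref{eq:sy}, replaces the second by $\lceil\log_2(1+\OPT_T/\lambda)\rceil$, and needs no assumption about changes of $\eps$ (Theorem~\ref{thm:rounded}). This is a by-product and plays no part in the proof of \eqref{eq:sy}.

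\subsection{Related work}
\textbf{Small-loss regret bounds.\;}
The closest work is \citet{sy}, to whom the theorem, its hypotheses, and the adaptive algorithm are due. We know of no other proof of \eqref{eq:sy}. Section~\ref{sec:main} lists the steps we retain from theirs. \citet{sakaue} later improved the rates for two of their applications, submodular minimization and $\ell_1$ regression, even in adversarial order. That result uses convexity and a different algorithm, and it does not cover the general theorem. Comparing a learner with a copy that is one step ahead is the idea behind the be-the-leader analysis of \citet{kalai}; see also \citet{ross} and \citet{saha}. \citet{abernethy} use it to derive small-loss bounds from privacy-type stability. Doubling a guess of the optimal loss is also classical \citep{cesa,lykouris}.

\textbf{Random-order model.\;}
Conditioning on a prefix and treating its last element as random is known as \emph{backwards analysis} \citep{seidel}. In online learning, \citet{kotlowski} bound the regret on a random permutation by excess leave-one-out losses, and our proof applies the same principle. \citet[Lemma~4.2]{dong} already bound the gap between leave-one-out and training losses by the average sensitivity, although they use this bound inside the exchange argument mentioned above.

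\section{Preliminaries}
Let $\ell\colon\Theta\times\mathcal X\to[0,1]$ be a loss function, measurable in the decision $\theta\in\Theta$. For a finite multiset $X$ of points of $\mathcal X$, put $\ell(\theta,X)=\sum_{x\in X}\ell(\theta,x)$ and $\OPT(X)=\min_{\theta\in\Theta}\ell(\theta,X)$. Repeated points count as distinct occurrences, and $X\setminus x$ is $X$ with the occurrence $x$ removed.

A multiset of size $T$ is fixed in advance and presented in a uniformly random order $x_1,\dots,x_T$. The learner, whose internal randomness is independent of the order, chooses $\theta_t$ before seeing $x_t$. We write $X_t=\{x_1,\dots,x_t\}$ for the \emph{unordered} prefix and $\OPT_t=\OPT(X_t)$. The value $\OPT_T$ is not random, and the regret is
\[
\Reg_T=\E\Bigl[\sum_{t=1}^T\ell(\theta_t,x_t)\Bigr]-\OPT_T .
\]

\textbf{Total variation.\;}
For distributions $P,Q$ on $\Theta$, let $\TV(P,Q)=\sup_B|P(B)-Q(B)|$, where $B$ ranges over measurable sets, and let $\ell(P,x)=\E_{\theta\sim P}[\ell(\theta,x)]$. Since $\ell(P,x)=\int_0^1P(\ell(\cdot,x)>s)\,ds$, we have
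\begin{equation}\label{eq:tv}
\ell(Q,x)\le\ell(P,x)+\TV(P,Q).
\end{equation}

\textbf{Offline algorithms.\;}
We are given randomized algorithms $\A_\eps$, $\eps\in(0,1]$, that map multisets to decisions. We identify $\A_\eps(X)$ with its output distribution. Let $\varphi\colon\R_{\ge0}\to\R_{\ge0}\cup\{+\infty\}$ be lower semicontinuous, with $\dom(\varphi)=\{\eps:\varphi(\eps)<+\infty\}$ a nonempty subset of $(0,1]$ and $\varphi(\eps)\to+\infty$ as $\eps\downarrow0$. The following is Assumption~2.4 of \citet{sy}, with their $O(t/T)$ error written as $\kappa t/T$ and the unneeded case $t=1$ omitted.

\begin{assumption}[Approximation and average sensitivity]\label{as:offline}
There is a constant $\kappa\ge0$ such that, for all $\eps\in(0,1]$ and all multisets $X$ of size $t\in\{2,\dots,T\}$,
\begin{align}
\frac1t\sum_{x\in X}\ell(\A_\eps(X),x)&\le\frac{(1+\eps)\OPT(X)}{t}+\frac{\kappa}{T},\tag{A}\label{eq:A}\\
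\frac1t\sum_{x\in X}\TV\bigl(\A_\eps(X),\A_\eps(X\setminus x)\bigr)&\le\frac{\varphi(\eps)}{2t}.\tag{S}\label{eq:S}
\end{align}
\end{assumption}

\section{Batch-to-online transformation and the choice of accuracy}
This section recalls the learner of \citet{sy}, shown in Algorithm~\ref{alg:bto}, and their remaining hypothesis.

\begin{algorithm}[ht]
\caption{Batch-to-online transformation \citep{dong,sy}}\label{alg:bto}
\KwIn{Offline algorithms $\{\A_\eps\}$ and an accuracy rule $X\mapsto\eps_X$}
Let $\theta_1$ be any decision\;
\For{$t=1,\dots,T$}{
Use $\theta_t$ and observe $x_t$\;
Set $\eps_t=\eps_{X_t}$ and draw $\theta_{t+1}\sim\A_{\eps_t}(X_t)$\;
}
\end{algorithm}

\begin{definition}[Concave conjugate]
For $u>0$, let $\varphi^\star(u)=\min_{\eta\in\dom(\varphi)}\{u\eta+\varphi(\eta)\}$, and fix a minimizer $\eps_{\min}(u)$.
\end{definition}

A minimizer exists by lower semicontinuity on the compact interval $[0,1]$. Given $\lambda>0$, the accuracy rule is
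\begin{equation}\label{eq:rule}
\eps_X=\eps_{\min}(\OPT(X)+\lambda).
\end{equation}
Deleting a point may change $\eps_X$. Assumption~4.4 of \citet{sy} limits the effect on the output.

\begin{assumption}[Parameter-change stability]\label{as:pc}
There is a constant $\Cpc\ge0$ such that, with the rule \eqref{eq:rule}, all multisets $X$ of size $t\ge2$ satisfy
\begin{equation}
\frac1t\sum_{x\in X}\TV\bigl(\A_{\eps_X}(X\setminus x),\A_{\eps_{X\setminus x}}(X\setminus x)\bigr)
\le\frac{\Cpc\,\eps_X}{2t}\sum_{x\in X}\bigl(\OPT(X)-\OPT(X\setminus x)\bigr).\tag{P}\label{eq:P}
\end{equation}
\end{assumption}

\section{Small-loss regret bound via backwards analysis}\label{sec:main}
\begin{theorem}[Small-loss regret bound]\label{thm:main}
Let $\lambda>0$, and let Assumptions~\ref{as:offline} and~\ref{as:pc} hold. Then Algorithm~\ref{alg:bto} with the rule \eqref{eq:rule} satisfies
\[
\Reg_T\le H_T\,\varphi^\star\Bigl(\frac{\OPT_T}{H_T}+\lambda\Bigr)
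+\frac{\Cpc}{2}\bigl(\varphi^\star(\OPT_T+\lambda)-\varphi^\star(\lambda)\bigr)+\kappa+1 .
\]
\end{theorem}

\begin{proof}
Put $P_t=\A_{\eps_t}(X_t)$ and $F_t=\varphi^\star(\OPT_t+\lambda)$. By definition,
\begin{equation}\label{eq:min}
F_t\le(\OPT_t+\lambda)\eta+\varphi(\eta)\quad\text{for all }\eta\in\dom(\varphi),\quad\text{with equality at }\eta=\eps_t .
\end{equation}
Let $t\ge2$ and $Q_t=\A_{\eps_t}(X_{t-1})$. For each fixed order, $\theta_t$ has distribution $P_{t-1}$, and \eqref{eq:tv} gives
\begin{equation}\label{eq:three}
\ell(P_{t-1},x_t)\le\ell(P_t,x_t)+\TV(P_t,Q_t)+\TV(Q_t,P_{t-1}).
\end{equation}
Condition on $X_t$. This fixes $\eps_t$ and $P_t$, while $x_t$ is uniform in $X_t$ and $X_{t-1}=X_t\setminus x_t$. The conditional means of the three terms on the right of \eqref{eq:three} are therefore the left-hand sides of \eqref{eq:A}, \eqref{eq:S}, and \eqref{eq:P}, with $X=X_t$ and $\eps=\eps_t$. Hence
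\begin{align}
\E[\ell(P_t,x_t)+\TV(P_t,Q_t)]
&\le\frac{\E[(1+\eps_t)\OPT_t+\varphi(\eps_t)/2]}{t}+\frac\kappa T
\le\frac{\E[\OPT_t+F_t]}{t}+\frac\kappa T,\label{eq:first}\\
\E[\TV(Q_t,P_{t-1})]
&\le\frac{\Cpc}{2}\,\E[\eps_t(\OPT_t-\OPT_{t-1})]
\le\frac{\Cpc}{2}\,\E[F_t-F_{t-1}].\label{eq:third}
\end{align}
The last step in each line is \eqref{eq:min} with $\eta=\eps_t$, used at time $t$ in \eqref{eq:first} and at times $t$ and $t-1$ in \eqref{eq:third}.

If $\theta^\star$ is a fixed decision attaining $\OPT_T$, then $\E[\OPT_t]\le\E[\ell(\theta^\star,X_t)]=t\,\OPT_T/T$. So, for any fixed $\eta\in\dom(\varphi)$, \eqref{eq:min} gives
\begin{equation}\label{eq:fixed}
\frac{\E[\OPT_t+F_t]}{t}\le(1+\eta)\frac{\OPT_T}{T}+\frac{\lambda\eta+\varphi(\eta)}{t}.
\end{equation}
Summing over $t=2,\dots,T$ and charging $1$ for the first round, we obtain
\[
\Reg_T\le\eta\,\OPT_T+H_T\bigl(\lambda\eta+\varphi(\eta)\bigr)+\frac{\Cpc}{2}\,\E[F_T-F_1]+\kappa+1 .
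\]
Now use $F_1\ge\lambda\eps_1+\varphi(\eps_1)\ge\varphi^\star(\lambda)$ and minimize over $\eta$.
\end{proof}

The difference multiplied by $\Cpc/2$ is nonnegative, so Theorem~\ref{thm:main} implies \eqref{eq:sy}. One can also minimize over $\eta$ in \eqref{eq:fixed} before summing. This gives the next corollary, whose calculation is in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:power}
In Theorem~\ref{thm:main}, let $\lambda\le1$ and $\varphi(\eps)=C_1\eps^{-q}\log(\mathrm e+C_2/\eps)$ on $(0,1]$, where $q>0$, $C_1\ge1$, and $C_2\ge0$. Put $\alpha=q/(q+1)$ and $L=\log(\mathrm e+C_2(1+\OPT_T)^{1-\alpha})$. Then
\[
\Reg_T\le(2H_T+\Cpc)\,LC_1+\Bigl(\frac2\alpha+\Cpc\Bigr)LC_1^{1-\alpha}\OPT_T^{\alpha}+\kappa+1 .
\]
\end{corollary}

This recovers Corollary~4.7 of \citet{sy}, without the factor $H_T^{1-\alpha}$ that multiplies $\OPT_T^\alpha$ in their explicit estimate.

\textbf{Comparison with the original proof.\;}
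The proof in \citet{sy} rests on their Lemmas~2.1, 4.2, 4.3, 4.5, and~B.1 and Proposition~3.1. Three parts of it are no longer needed.
\begin{enumerate}
\item \emph{The exchange argument.} Their central Lemma~B.1 compares the losses of $\theta_{t+1}$ on $x_{t+1}$ and on $X_t$. It deletes a random point by stability, swaps that point with $x_{t+1}$ by conditional exchangeability, and restores it by stability again. Inequality \eqref{eq:three} involves no point outside $X_t$, so there is nothing to swap or restore. This accounts for the factor of two.
\item \emph{The separate treatment of parameter changes.} After the exchange, their Lemma~4.5 needs another probabilistic argument for the parameter-change sum. Here one conditioning serves all three hypotheses.
\item \emph{The concavity argument.} They establish properties of $\varphi^\star$ and apply Jensen's inequality twice, once over time and once over the order. We keep $\eta$ free until the last line, so the bound \eqref{eq:fixed} needs only linearity of expectation.
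\end{enumerate}
We retain from their paper the intermediate distribution $Q_t$, the telescoping inequality in \eqref{eq:third}, and the estimate of $\E[\OPT_t]$, which goes back to \citet{dong}. Each takes one line above. They also condition on $X_t$, in Lemma~4.5 and in their bound on the number of decision changes (their Appendix~F). Our observation is that this conditioning suffices for the whole regret bound.

\section{Application to a rounded accuracy rule}\label{sec:rounded}
The last step of \eqref{eq:first} replaces $\varphi(\eps_t)/2$ by $\varphi(\eps_t)$. This slack leaves room for a coarser rule, which changes the accuracy only logarithmically many times:
\begin{equation}\label{eq:rounded}
\eps_X=\eps_{\min}\bigl(\lambda2^{k(X)}\bigr),\qquad\text{where}\quad k(X)=\bigl\lceil\log_2(1+\OPT(X)/\lambda)\bigr\rceil .
\end{equation}

\begin{theorem}[Regret without parameter-change stability]\label{thm:rounded}
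Let $\lambda>0$, and let Assumption~\ref{as:offline} hold. Then Algorithm~\ref{alg:bto} with the rule \eqref{eq:rounded} satisfies
\[
\Reg_T\le H_T\,\varphi^\star\Bigl(\frac{\OPT_T}{H_T}+\lambda\Bigr)
+\Bigl\lceil\log_2\Bigl(1+\frac{\OPT_T}{\lambda}\Bigr)\Bigr\rceil+\kappa+1 .
\]
\end{theorem}

\begin{proof}
Define $P_t$, $Q_t$, and $F_t$ as before. Inequalities \eqref{eq:three} and \eqref{eq:fixed} do not depend on the rule. The first step of \eqref{eq:first} requires only that $\eps_t$ be a function of $X_t$. To check its second step, put $u=\OPT_t+\lambda$ and $v=\lambda2^{k(X_t)}$, so that $1/2\le u/v\le1$. For every $\eta\in\dom(\varphi)$,
\[
u\eps_t+\frac{\varphi(\eps_t)}{2}
\le\frac uv\bigl(v\eps_t+\varphi(\eps_t)\bigr)
\le\frac uv\bigl(v\eta+\varphi(\eta)\bigr)
\le u\eta+\varphi(\eta).
\]
Thus $\eps_t\OPT_t+\varphi(\eps_t)/2\le F_t$, and \eqref{eq:first} holds.

The integers $k(X_t)\ge0$ are nondecreasing in $t$ because the losses are nonnegative. If $k(X_t)=k(X_{t-1})$, then $Q_t=P_{t-1}$. In place of \eqref{eq:third} we therefore have $\TV(Q_t,P_{t-1})\le k(X_t)-k(X_{t-1})$, and these terms sum to at most $k(X_T)$. Sum over the rounds and minimize over $\eta$ as before.
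\end{proof}

\textbf{Relation to doubling.\;}
\citet[Appendix~G]{sy} point out that restarting the learner whenever the optimum crosses a threshold destroys the symmetry their analysis needs. The rule \eqref{eq:rounded} never restarts. It uses the entire prefix, so we never condition on the survival of a phase.

\textbf{Consequences for specific problems.\;}
\citet[Sections~5 and~6]{sy} verify Assumption~\ref{as:offline} with $\varphi(\eps)=C\eps^{-3}(n^3+n^2\log T)$ for submodular minimization on $n$ elements, and with $\varphi(\eps)=Cd\eps^{-3}\log(\mathrm e+dT/\eps)$ for $\ell_1$ regression in dimension $d$, where $C\ge1$ is a constant. Given these estimates, Theorem~\ref{thm:rounded} with $\lambda=1$ and \eqref{eq:conj} below yield their rates $\tilde O(n^3+n^{3/4}\OPT_T^{3/4})$ and $\tilde O(d+d^{1/4}\OPT_T^{3/4})$, where $\tilde O$ omits logarithmic factors. With the rounded rule, the verifications of Assumption~\ref{as:pc} in their Appendices~J, K.5, and~L.4 can be skipped.

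\section{Conclusion and limitations}
The small-loss theorem of \citet{sy} follows from comparing two consecutive output distributions on the newest point and averaging over which point arrived last. The same comparison shows that approximation and average sensitivity alone suffice once the accuracy rule is rounded. For the original rule, Assumption~\ref{as:pc} cannot simply be deleted, as Appendix~\ref{app:example} shows.

Our simplification concerns the general theorem. Applying it to a particular problem still requires a proof of Assumption~\ref{as:offline}, and we have not revisited those proofs. Both rules also need access to the prefix optimum, which can be hard to compute. Finally, we make no claim that the resulting rates are optimal.

\appendix

\section{Proof of Corollary~\ref{cor:power}}\label{app:cor}
\begin{proof}
The minimum over $\eta$ of the right-hand side of \eqref{eq:fixed} is $\OPT_T/T+\varphi^\star(t\,\OPT_T/T+\lambda)/t$. Using this value in round $t$, the proof of Theorem~\ref{thm:main} gives
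\begin{equation}\label{eq:refined}
\Reg_T\le\sum_{t=1}^T\frac1t\,\varphi^\star\Bigl(\frac tT\OPT_T+\lambda\Bigr)+\frac{\Cpc}{2}\,\varphi^\star(\OPT_T+\lambda)+\kappa+1 .
\end{equation}
Let $0\le s\le\OPT_T$, $u=s+\lambda$, and $\eta=\min\{1,(C_1/u)^{1-\alpha}\}$. Since $\lambda\le1\le C_1$, we have $\log(\mathrm e+C_2/\eta)\le L$. Both $u\eta$ and $C_1\eta^{-q}$ are at most $\max\{C_1,C_1^{1-\alpha}u^\alpha\}$. Together with $u^\alpha\le s^\alpha+1$ and $L\ge1$, this yields
\begin{equation}\label{eq:conj}
\varphi^\star(s+\lambda)\le u\eta+\varphi(\eta)\le2L\bigl(C_1+C_1^{1-\alpha}s^\alpha\bigr).
\end{equation}
Substitute \eqref{eq:conj} into \eqref{eq:refined} and use $\sum_{t=1}^Tt^{-1}(t/T)^\alpha\le T^{-\alpha}\int_0^Ty^{\alpha-1}\,dy=1/\alpha$.
\end{proof}

\section{On the need for parameter-change stability}\label{app:example}
Under the rule \eqref{eq:rule}, the accuracy parameter can encode the whole prefix. An algorithm that is stable for each fixed $\eps$ can then overfit through $\eps$.

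\begin{proposition}
Let $\varphi(\eps)=2/\eps$ on $(0,1]$ and $\lambda=2$. For every $T$, there are an instance and a family $\{\A_\eps\}$ satisfying Assumption~\ref{as:offline} with $\kappa=0$ for which the rule \eqref{eq:rule} has $\Reg_T\ge T-2$, whereas the rule \eqref{eq:rounded} has $\Reg_T\le5H_T+2$.
\end{proposition}

\begin{proof}
Let $\mathcal X=\{1,\dots,T\}$ and $\Theta=2^{\mathcal X}$. Set $\ell(S,x)=2^{-x}$ if $x\in S$, and $\ell(S,x)=1$ otherwise. Then $\OPT(X)=\sum_{x\in X}2^{-x}$, and any $S$ containing all points of $X$ attains this value. On a set $S\subseteq\mathcal X$, the rule \eqref{eq:rule} selects $e(S)=\sqrt{2/(\OPT(S)+2)}$. These numbers are distinct for distinct sets $S$.

Let $\A_\eps(X)$ return $S$ if $\eps=e(S)$ and all points of $X$ lie in $S$. If there is no such $S$, let it return $\mathcal X$. The output is always optimal, so \eqref{eq:A} holds with $\kappa=0$. Deleting $x$ can change the output only if $\eps=e(S)$ and $x$ is the sole occurrence in $X$ outside $S$. The left-hand side of \eqref{eq:S} is therefore at most $1/t\le\varphi(\eps)/(2t)$.

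Present each point of $\mathcal X$ once, so that $0<\OPT_T<1$. The rule \eqref{eq:rule} plays $\theta_t=X_{t-1}$ and loses $1$ in every round $t\ge2$, which gives $\Reg_T\ge T-2$. The bound for \eqref{eq:rounded} follows from Theorem~\ref{thm:rounded} and $\varphi^\star(u)\le u+2$.
\end{proof}

\end{document}
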